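\documentclass[12pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,enumerate,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ONMCF}{\textsc{onmcf}}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\acc}{\textsc{acc}}
\newcommand{\play}{\textsc{play}}

\begin{document}
\title{Tight Bounds on Preemption and Rerouting in\\ Online Multi-Commodity Flow with High Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Even and Medina showed that online all-or-nothing multi-commodity flow with high demands has a constant competitive ratio if the capacities are augmented by a factor of $O(\log n)$. Their algorithm never retracts flow. We determine how much of this augmentation can be saved by preempting requests and by rerouting each request up to $k$ times.

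Consider directed $n$-node networks whose paths have at most $L\ge2$ edges, with polynomially bounded capacities and benefits. The worst-case augmentation needed for a constant competitive ratio is
\[
\Theta\left(\log L\cdot\Big(1+\frac{\log n}{\log(k+L)}\Big)\right).
\]
The lower bound holds for randomized algorithms, and the upper bound is deterministic. In particular, the $O(\log n)$ factor is optimal whenever $k\le L^{O(1)}$. On two-hop networks, preemption alone reduces the augmentation to a constant for unit demands, whereas high demands require $n^{\Omega(1)}$ reroutings of some request.
\end{abstract}

\paragraph{Keywords.} Online algorithms, lower bounds, multi-commodity flow, preemption, rerouting.

\section{Introduction}
In the online multi-commodity flow problem (\ONMCF), requests for flow arrive one at a time in a known network. A request pays its benefit only if its entire demand is routed. The demand may exceed every capacity, in which case it must be split among many paths. Even and Medina~\cite{EM} gave an $O(1)$-competitive algorithm with augmentation $O(\log n)$, for polynomially bounded capacities and benefits.

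That algorithm is \emph{monotone}: it never takes flow back. Even and Medina also define \emph{preemption}, in which the flow of a request is withdrawn as a whole, but they do not use it. It is natural to hope that retraction removes the logarithm, since the classical lower bound~\cite{AAP} relies on irrevocable decisions. High demands create a new difficulty, however. A request that occupies thousands of paths may be in the way on just one of them, and preemption can free that path only by giving up the whole request.

\paragraph{Our Contribution.}
We allow unlimited preemption and $k$ reroutings per request. One rerouting may change the request's entire flow. For networks whose paths have at most $L$ edges, define
\[
\Lambda\triangleq\log L\cdot\Big(1+\frac{\log n}{\log(k+L)}\Big).
\]
We construct networks on which every randomized algorithm with competitive ratio $\alpha$ and augmentation $\beta$ has $\alpha\beta=\Omega(\Lambda)$. Under the assumptions of~\cite{EM}, we also give a deterministic algorithm with $\alpha=6$ and $\beta=O(\Lambda)$. For constant $\alpha$ this has three consequences.
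\begin{enumerate}
\item If $k\le L^{O(1)}$, the augmentation of~\cite{EM} cannot be improved. This includes preemptive algorithms on two-hop networks with a single sink.
\item If $L=n^{\Omega(1)}$, it cannot be improved even with unlimited rerouting.
\item If $L$ is constant and $k\le n$, the optimal augmentation is $\Theta(\log n/\log(k+2))$.
\end{enumerate}
For unit demands, augmentation $O(\log L)$ suffices with preemption and no rerouting (Section~\ref{sec:ext}). The dependence on $n$ and $k$ is therefore caused by the larger demands.

\subsection{Previous Work}
\paragraph{Irrevocable Decisions.}
Awerbuch, Azar and Plotkin~\cite{AAP} proved matching logarithmic bounds for throughput with small demands. Buchbinder and Naor~\cite{BN} developed the primal-dual method on which~\cite{EM} builds. Azar, Naor and Rom~\cite{ANR} proved a logarithmic lower bound for load balancing by repeatedly halving the set of eligible machines.

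\paragraph{Preemption.}
With preemption, disjoint paths have a constant randomized ratio on lines~\cite{AA} and trees~\cite{AFG}. In general networks the ratio is polynomial if there is no augmentation~\cite{BFL}. Canetti and Irani~\cite{CI} showed that preemption does not give a constant ratio for scheduling with arbitrary values.

The closest results concern packing with free disposal, where an item uses at most $L$ resources. Chan et al.~\cite{CJTW} proved an $\Omega(\log L/\log\log L)$ lower bound for arbitrarily small items. Tr\"obst and Udwani~\cite{TU} gave a $(1+o(1))\ln L$ upper bound for weighted fractional hypergraph matching. These bounds depend on $L$ alone, so they are constant for short paths. The items have no choice of route and need not come from a fixed network.

\paragraph{Rerouting.}
Awerbuch et al.~\cite{AAPW} used logarithmically many reroutings per circuit to cope with unknown durations. Gupta, Kumar and Stein~\cite{GKS} and Krishnaswamy, Li and Suriyanarayana~\cite{KLS} maintain single-sink flows with constant augmentation and small amortized recourse. They charge for the \emph{amount} of flow moved, whereas we count the \emph{times} that each request is disturbed. We know of no earlier tradeoff between this count and the augmentation for high demands.

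\subsection{Approaches for a Lower Bound}
Three obstacles prevent a direct use of the halving argument of~\cite{ANR}. First, one rerouting defeats it: once the next half is known, a request moves to the other half. Second, attacking the parts of a request one after another does not help, because the request can hide in a part that has already been attacked. Third, a fixed network has only $n^2$ terminal pairs. If the adversary therefore has few options at each step, an augmented algorithm can concentrate a flow on a guess, and preempt the request when the guess is wrong.

\subsection{Techniques}
The hard requests are subcubes of a product space, generated by a tree of recursive calls. Each call attacks its own requests more than $k$ times, at \emph{independent} random places, so no place ever becomes safe. A call fixes a random coordinate, and a subcube does not record the order in which its coordinates were fixed. Thus there are many options at each step but only polynomially many subcubes. A variance bound shows that concentrating the flow does not help.

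The factor $\log L$ comes from a gadget that offers conflicting requests and only afterwards chooses the useful one. This idea appears in~\cite{BFL,CJTW,TU}. To realize the subcubes as paths we use strictly convex direction vectors, as in Hesse's graphs~\cite{H}.

The algorithm admits requests by exponential prices, as in~\cite{AAP,BN,EM}. Its new part is the rerouting schedule. Each unit of capacity predicts when it will be needed again, and a request is rerouted only around a few quantiles of the predictions on its paths.

\section{Problem Definition}
\paragraph{The Network.}
The network is a simple directed graph with $n$ nodes and capacities $c_e\ge1$, known in advance. It has \emph{depth} at most $L$ if every simple path has at most $L$ edges. We assume $2\le L\le n$.

\paragraph{The Input.}
Request $j$ has a source $s_j$, a target $t_j$, a demand $d_j\ge1$ and a benefit $b_j\ge1$. The sequence of requests does not depend on the algorithm's random bits.

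\paragraph{The Output.}
When a request arrives, the algorithm rejects it or serves it by a flow of value $d_j$. At the same time it may \emph{preempt} served requests, which forfeits their benefit. It may also \emph{reroute} served requests, which replaces their flows by other flows of the same values. Rejected and preempted requests are lost forever.

\paragraph{Terminology.}
A \emph{$k$-rerouting algorithm} may preempt freely and reroutes no request more than $k$ times. We allow $k=\infty$, in which case $\Lambda=\log L$. Logarithms are to base $2$, and $[a]=\{1,\dots,a\}$.

\paragraph{The Objective.}
Let $\opt$ be the maximum benefit of a set of requests that can be fully served within the original capacities. An algorithm is \emph{$(\alpha,\beta)$-competitive} if, after every arrival, each edge carries at most $\beta c_e$ and the expected benefit of the served requests is at least $\opt/\alpha$.

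\subsection{The Main Results}
\begin{theorem}[\textbf{Lower Bound}]\label{thm:lb}
For all sufficiently large $n$, all $2\le L\le n$ and all $0\le k\le\infty$, there is an acyclic unit-capacity network with at most $n$ nodes and depth at most $L$ on which every randomized $(\alpha,\beta)$-competitive $k$-rerouting algorithm satisfies
\[
\alpha\beta=\Omega(\Lambda).
\]
The implied constant is absolute, and demands and benefits at most $n$ suffice. For $L=2$, all requests have the same target.
\end{theorem}

\begin{theorem}[\textbf{Upper Bound}]\label{thm:ub}
Assume that the depth is at most $L$, and that capacities and benefits are at most $n^\gamma$ for a constant $\gamma$. Then, for every $k$:
\begin{enumerate}[(i)]
\item There is a deterministic $(6,O(\Lambda))$-competitive $k$-rerouting algorithm.
\item For every $\beta\ge16(\lceil\log L\rceil+4)$, there is a randomized $(O(1+\Lambda/\beta),\beta)$-competitive $k$-rerouting algorithm.
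\end{enumerate}
\end{theorem}

In the setting of part (ii), the optimal randomized ratio is thus $\Theta(1+\Lambda/\beta)$.

\section{The Hard Instances}
\subsection{Gadgets}
A gadget is a random process on a finite set $X$ that runs for $R$ rounds. In round $r$ it issues some nonempty subsets of $X$, called \emph{patterns}, and names a nonempty \emph{arena} $C_r\subseteq X$. It issues at most $J$ patterns in total. A pattern $U$ is \emph{exposed} in round $r$ if it has already been issued and $|U\cap C_r|\ge|C_r|/2$.

\begin{definition}
A gadget has \emph{value} $D$ if it satisfies the following.
\begin{enumerate}[(G1)]
\item For each $r$, drawing $C_r$ and then a uniform point of $C_r$ gives a uniform point of $X$.
\item In every run, some $D$ issued patterns are pairwise disjoint.
\item Suppose that a player who cannot see the future may take copies of a pattern when it is issued, and may discard copies at any time. Let $h_r$ be the number of copies of exposed patterns held at the end of round $r$. Then the expected number of copies held at the end of the run is at most $\frac2R\sum_r\E h_r$.
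\end{enumerate}
\end{definition}

The \emph{point gadget} has $|X|=R=J=1$, and $X$ is both its pattern and its arena. It has value $1$.

The \emph{cube gadget} has $X=\{0,1\}^{2D}$, $R=2D$ and $J=2D^2$. It draws a uniform $c\in X$ and maintains a set $I\subseteq[2D]$, initially empty. The arena is always $\{x:x_a=c_a\text{ for all }a\in I\}$. In each round $r\le D$ it issues, for every $a\notin I$, the pattern
\[
\{x\in C_r:x_a\ne c_a\},
\]
which has \emph{label} $a$. After that round ends, it draws a uniform $a_r\notin I$ and adds it to $I$. In the last $D$ rounds it issues nothing and $I$ does not change.

\begin{lemma}
The cube gadget has value $D$.
\end{lemma}
\begin{proof}
Property (G1) holds because $c$ is uniform. For (G2), take the pattern with label $a_r$ from each round $r\le D$. It equals $C_r\setminus C_{r+1}$.

For (G3), note that an issued pattern is exposed as long as its label is outside $I$. A copy with label $a_r$ that is held at the end was already held, and exposed, at the end of round $r$. At that time $a_r$ was uniform among more than $D$ labels. The expected number of such copies is therefore at most $\E h_r/D$. Every other copy held at the end is counted in each of $h_{D+1},\dots,h_{2D}$. Hence the expected total is at most $\frac1D\sum_{r=1}^{2D}\E h_r$.
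\end{proof}

\subsection{The Networks}
Fix one of the two gadgets, a finite $k$ and an integer $T\ge1$. Let
\[
K\triangleq2(k+1)JR,\qquad q\triangleq9K,\qquad Z\triangleq[q]\times X.
\]
A \emph{point} is an element $z=((y_1,x_1),\dots,(y_{2T},x_{2T}))$ of $Z^{2T}$. Its \emph{address} is $(y_1,\dots,y_{2T})$. A \emph{box} is a product of $2T$ factors. Each factor is either $Z$, in which case the coordinate is \emph{free}, or $\{y\}\times U$ for a subcube $U$ of $X$.

A \emph{type} is a box together with one of its non-free coordinates $i$. The \emph{strands} of the type are the classes of points of the box that agree outside coordinate $i$. All points of a strand have the same address.

\begin{lemma}\label{lem:net}
There are an integer $N\ge1$ and an acyclic unit-capacity network with the following properties.
\begin{enumerate}[(i)]
\item Each point owns at most $4N$ edges, and no edge has two owners.
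\item Each type has $N$ source--target pairs. The paths joining any one pair correspond bijectively to the strands of the type. The path of a strand contains one edge of each point of the strand, and no edge of any other point.
\item Take any pairwise disjoint strands, each with a type to which it belongs. Their paths, over all $N$ pairs of these types, are edge-disjoint.
\item There are at most $2^{c_0T(D+\log(k+2))}$ nodes, for an absolute constant $c_0$, and at least $|Z|^{2T}$ nodes.
\item For the point gadget the depth is $2$ and there is one target. For the cube gadget the depth is at most $2\cdot4^D+1$.
\end{enumerate}
\end{lemma}
The construction is given in Appendix~\ref{app}.

\subsection{The Request Sequence}
The sequence is generated by the call $\play(Z^{2T},0)$. In a call $\play(B,t)$, the box $B$ has $2T-t$ free coordinates, and $t$ is the \emph{level} of the call. A call of level $T$ does nothing and is called a \emph{checkpoint}. A call of level $t<T$ acts as follows, using fresh randomness.
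\begin{enumerate}
\item Draw a uniform free coordinate $i$ of $B$ and a uniform $y\in[q]$. Write $B\langle U\rangle$ for the box $B$ with its $i$th factor replaced by $\{y\}\times U$. Let $\sigma\triangleq|B|/|Z|$.
\item Run the gadget. In round $r$:
\begin{enumerate}
\item For each pattern $U$ issued in the round, release $N$ requests, one for each pair of the type $(B\langle U\rangle,i)$. This type has $\sigma$ strands. Each request has demand $\sigma/2$ and benefit $K^{T-t}$.
\item Execute $2(k+1)$ consecutive \emph{batches}. A batch consists of $J$ consecutive calls to $\play(B\langle C_r\rangle,t+1)$.
\end{enumerate}
\end{enumerate}
The calls form a complete $K$-ary tree of height $T$. Demands and benefits lie between $1$ and $|Z|^{2T}$. From now on we divide benefits by $K^T$, so that a request of level $t$ is worth $K^{-t}$.

\section{Analysis}
We first show that the optimum gains from every level.

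\begin{lemma}\label{lem:opt}
$\E\,\opt\ge NTD/2$.
\end{lemma}
\begin{proof}
For a call $v$ of level $t<T$, let $Y_v$ be the set of addresses that agree with the pairs $(i,y)$ drawn by $v$ and its ancestors. An address in $Y_v$ is \emph{private} to $v$ if it lies in no $Y_w$ with $w\ne v$ of level between $t$ and $T-1$. No address is private to two calls. Since the sets shrink along the tree, it suffices to test the children of $v$ and the other calls of level $t$.

Draw a uniform address from $Y_v$. It lies in the set of a given child with probability $1/q$. At most $K^s$ calls of level $t$ have their lowest common ancestor with $v$ exactly $s$ levels up. The address lies in the set of such a call with probability at most $q^{-s}$, since $s$ independent values must match it. So it fails to be private with probability at most
\[
\frac Kq+\sum_{s\ge1}\Big(\frac Kq\Big)^s=\frac19+\frac18<\frac14.
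\]
By Markov's inequality, with probability at least $1/2$, at least half of $Y_v$ is private.

For each such $v$, serve all requests of the $D$ disjoint patterns of (G2). The strands of a request are evenly distributed over the addresses in $Y_v$. Hence at least $\sigma/2$ of them have private addresses, and we send at most one unit along each of these. All strands used are disjoint, so the flow is feasible by Lemma~\ref{lem:net}(iii). Each of the $T$ levels contributes at least $ND/2$ in expectation.
\end{proof}

Next we show that a fixed flow is unlikely to avoid the checkpoints. Let $B_w$ be the box of call $w$, and let $\bar f(B)$ be the mean of a function $f$ on a box $B$.

\begin{lemma}\label{lem:var}
Fix a call $u$, its box $B_u$, and a function $f:B_u\to[0,\beta]$ with mean $\mu$. Let $A$ be the average of $\bar f(B_w)$ over the checkpoints $w$ in the subtree of $u$. Over the randomness of this subtree,
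\[
\E A=\mu\qquad\text{and}\qquad\Var A\le2\beta\mu/T.
\]
\end{lemma}
\begin{proof}
Consider a fixed descendant $w$ that is $s$ levels below $u$. Let $I$ be the set of coordinates restricted on the way to $w$. It is a uniform $s$-subset of the free coordinates of $B_u$, of which there are at least $T$. By (G1), given $I$, a uniform point of the random box $B_w$ is uniform in $B_u$. Thus $\E\bar f(B_w)=\mu$, and so $\E A=\mu$.

Write $f=\mu+\sum_{S\ne\emptyset}f_S$ for the Hoeffding (Efron--Stein) decomposition of $f$ on the product $B_u$. Its terms are orthogonal, and the conditional mean of $f$ given the coordinates in $I$ is $g_I=\mu+\sum_{\emptyset\ne S\subseteq I}f_S$. The box $B_w$ differs from $B_u$ only on $I$, so $\bar f(B_w)=\bar g_I(B_w)$. By Jensen's inequality,
\begin{equation}\label{eq:one}
\Var\bar f(B_w)\le\E_I\sum_{\emptyset\ne S\subseteq I}\|f_S\|_2^2\le\frac sT\sum_{S\ne\emptyset}\|f_S\|_2^2\le\frac{s\beta\mu}T.
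\end{equation}
Here we used $\Pr[S\subseteq I]\le s/T$ and $f^2\le\beta f$.

Now let $w,w'$ be checkpoints whose lowest common ancestor $v$ is $s$ levels below $u$. We claim that the covariance of $\bar f(B_w)$ and $\bar f(B_{w'})$ is at most $(s+1)\beta\mu/T$. For $w=w'$ this follows from~\eqref{eq:one}. Otherwise, condition on all random choices of the calls on the path from $u$ to $v$. The two variables become independent, and their means are the means of $f$ on the boxes of two children of $v$. The claim follows from~\eqref{eq:one} for these children and the Cauchy--Schwarz inequality.

For independent uniform $w,w'$ we have $\Pr[s\ge a]\le K^{-a}\le2^{-a}$. Hence $\E[s+1]\le2$, and averaging the covariances proves the lemma.
\end{proof}

\begin{lemma}\label{lem:alg}
Every $k$-rerouting algorithm with augmentation $\beta$ ends with expected benefit at most $256N\beta$. If $T=1$, this holds even for algorithms with unlimited rerouting.
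\end{lemma}
\begin{proof}
Fix the algorithm's random bits. At any moment, let $f_j(z)$ be the flow of request $j$ on the edges of point $z$. Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:cap}
0\le f_j(z)\le\beta\qquad\text{and}\qquad\sum_jf_j(z)\le4N\beta.
\end{equation}

Consider pairs $(j,\pi)$, where the request $j$ and the batch $\pi$ belong to the same call, say of level $t$. The \emph{weight} of the pair is the fraction of all checkpoints that occur during $\pi$, namely $K^{-t}/(2(k+1)R)$. The pair is \emph{active} if $j$ is served when $\pi$ starts and its pattern is exposed in that round. An active pair is \emph{steady} if the flow of $j$ does not change during $\pi$. The batches of one level partition the checkpoints, and a call releases at most $NJ$ requests. So the total weight of the active pairs is at most $TNJ$.

\paragraph{Steady pairs have small weight.}
Take an active pair with pattern $U$ in round $r$, and freeze $f_j$ at the start of $\pi$. Each strand of $j$ meets $B\langle C_r\rangle$ in $|U\cap C_r|$ points, and this box has $\sigma|C_r|$ points. The mean of $f_j$ on it is therefore
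\[
\mu=\frac{(\sigma/2)\,|U\cap C_r|}{\sigma|C_r|}\ge\frac14.
\]
Let $A(j,\pi)$ be the average of $\bar f_j(B_w)$ over the checkpoints $w$ of $\pi$, for the frozen $f_j$. Given the past, the $J$ calls of $\pi$ are independent. Lemma~\ref{lem:var} and Chebyshev's inequality give
\[
\Pr\big[A(j,\pi)<\tfrac18\big]\le\frac{2\beta\mu/(TJ)}{(\mu/2)^2}\le\frac{32\beta}{TJ}.
\]
Thus the active pairs with $A(j,\pi)<1/8$ have expected weight at most $32N\beta$.

At each checkpoint $w$, average the second inequality of~\eqref{eq:cap} over $B_w$. Then average over all checkpoints. For a steady pair the frozen flow is the actual flow, so
\[
\sum_{(j,\pi)\text{ steady}}\operatorname{weight}(j,\pi)\cdot A(j,\pi)\le4N\beta.
\]
Hence the steady pairs with $A(j,\pi)\ge1/8$ have weight at most $32N\beta$. Altogether, the steady pairs have expected weight at most $64N\beta$.

\paragraph{Served requests create steady pairs.}
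For a call $v$ of level $t(v)<T$, let $h_{v,r}$ count its requests that are served and exposed at the end of its round $r$. Such a request is rerouted in at most $k$ of the $2(k+1)$ batches of that round. It therefore forms steady pairs of total weight at least $K^{-t(v)}/(2R)$ in the round. If $T=1$, no request arrives during a batch, and the same conclusion needs no bound on rerouting. Consequently,
\[
\sum_v\frac{K^{-t(v)}}{2R}\sum_r\E h_{v,r}\le64N\beta.
\]
In each call, the algorithm is a player in the sense of (G3). Its expected final benefit is therefore at most $\sum_vK^{-t(v)}\frac2R\sum_r\E h_{v,r}\le256N\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Lemmas~\ref{lem:opt} and~\ref{lem:alg} give $\alpha\beta\ge TD/512$. It remains to choose the parameters.

If $L\le8$, use the point gadget. Otherwise use the cube gadget with the largest $D$ such that $2\cdot4^D+1\le L$ and $c_0(D+1)\le\log n$. For large $n$ we have $D=\Theta(\log L)$ in both cases, so $D+\log(k+2)=\Theta(\log(k+L))$. Let
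\[
T=\left\lfloor\frac{\log n}{c_0(D+\log(k+2))}\right\rfloor.
\]
If $T\ge1$, the network has at most $n$ nodes and $TD=\Omega(\Lambda)$. If $T=0$ or $k=\infty$, then $\Lambda=O(\log L)$. In this case use the instance built with $T=1$ and $k=0$, which also has at most $n$ nodes. The second statement of Lemma~\ref{lem:alg} gives $\alpha\beta\ge D/512=\Omega(\Lambda)$.
\end{proof}

\section{The Online Algorithm \alg}\label{sec:alg}
This section proves Theorem~\ref{thm:ub}.

\subsection{Preliminaries}
Replace each edge $e$ by $\lceil c_e\rceil$ parallel unit-capacity \emph{slots}. There are $M=n^{O(1)}$ slots, each with a price $x$ that is initially zero. Let $u_j\triangleq\lfloor d_j\rfloor\ge d_j/2$. A \emph{bundle} for request $j$ consists of $u_j$ slot-disjoint simple paths from $s_j$ to $t_j$. A cheapest bundle is found by a min-cost flow computation.

When a request is accepted, it makes one \emph{use} of every slot of its bundle. Uses stay on record even after preemption. Let $\Delta\triangleq\lceil\log L\rceil+4$. A use is \emph{buried} once its slot has $\Delta$ later uses, and a path is buried once one of its uses is buried.

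Time is the number of requests accepted so far. The \emph{age} of a request is the time since its acceptance. Each request partitions the ages $[0,\infty)$ into at most $k+1$ \emph{epochs}, and declares some of its paths \emph{safe} for each epoch, as specified in Section~\ref{sec:sched}.

\subsection{Description}
When request $j$ arrives, \alg\ does the following.
\begin{enumerate}
\item If $j$ has no bundle of total price at most $b_j$, reject it and stop.
\item Accept $j$ with a cheapest bundle. For each slot of the bundle, set $x\leftarrow2x+b_j/(Lu_j)$.
\item Preempt every served request that has at least a quarter of its paths buried.
\item Consider $j$ and every served request whose age has just entered a new epoch. Spread the demand of each evenly over those of its paths that are unburied and safe for its current epoch.
\end{enumerate}

\begin{lemma}\label{lem:ben}
The served benefit is always at least $\opt/6$. Each slot has at most $H=O(\log n)$ uses.
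\end{lemma}
\begin{proof}
Let $\acc$ be the total benefit ever accepted, and let $P$ be the sum of the prices. Accepting $j$ raises $P$ by at most $2b_j$, so $P\le2\acc$.

Split the optimal flow on each edge evenly among its slots. If the optimum serves a rejected request $j$, the price of its flow exceeds $b_j$. Otherwise, scaling that flow by $u_j/d_j$ and using the integrality of min-cost flow would give a bundle of price at most $b_j$, and prices only grow. Every slot carries at most one unit of the optimal flow. Hence $\opt\le\acc+P\le3\acc$.

A use by $j$ that has $a$ later uses contributes $2^ab_j/(Lu_j)$ to the price of its slot. A preempted request has at least $u_j/4$ buried uses, and $2^\Delta\ge16L$. It thus contributes at least $4b_j$ to $P$. The preempted benefit is therefore at most $P/4\le\acc/2$, which proves the first claim.

After $a\ge1$ uses, a slot has price at least $2^{a-1}/(LM)$. It can be used again only if its price is at most $n^\gamma$. This proves the second claim.
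\end{proof}

\subsection{The Rerouting Schedule}\label{sec:sched}
If $k<192L^2$, each request has one epoch and all paths are safe. Otherwise, we may assume $k\le192n^2$, since capping $k$ changes $\Lambda$ by only a constant factor. Let
\[
\kappa\triangleq\big\lfloor\sqrt{k/(12L)}\big\rfloor\ge4,
\]
and note that $\log\kappa=\Omega(\log(k+L))$.

Split the uses of each slot into $\Delta$ \emph{tracks}, according to their index modulo $\Delta$. If the uses of a track occur at times $a_1<a_2<\cdots$, then the $i$th is buried at time $a_{i+1}$. Give these uses the \emph{predictions}
\[
\theta_1=1,\qquad\theta_{i+1}=\max\{\theta_i/\kappa,\ a_{i+1}-a_i\}.
\]
At most $MH$ requests are ever accepted, so all predictions lie in $[1,MH]$.

When request $j$ is accepted, sort the at most $Lu_j$ predictions of its uses, with multiplicity. Every $\lceil u_j/4\rceil$th entry is a \emph{pivot}, so there are at most $4L$ pivots. For each pivot $\theta$, mark the ages
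\[
\theta\kappa^{-2}(1+1/\kappa)^a,\qquad a=0,1,\dots,2\kappa^2.
\]
There are at most $12L\kappa^2\le k$ marks. They cut $[0,\infty)$ into the epochs of $j$. A value $\theta$ is \emph{safe} for an epoch $[g,g')$ if one of the following holds:
\[
\text{(a) }g'\le\theta/\kappa^2,\qquad\text{(b) }g'\le(1+1/\kappa)g,\qquad\text{(c) }g\ge2^\kappa\theta.
\]
A path is safe if all its predictions are safe.

\begin{lemma}\label{lem:safe}
Step 4 spreads request $j$ over more than $u_j/2$ paths. Hence each path carries at most $4$ units.
\end{lemma}
\begin{proof}
The last mark of a pivot $\theta$ is at least $\theta\kappa^{-2}4^\kappa\ge2^\kappa\theta$. Every epoch lies before the first mark of $\theta$, between two consecutive marks of $\theta$, or after its last mark. So every pivot is safe for every epoch.

The values that are unsafe for a given epoch form an interval. This interval contains no pivot, so it contains fewer than $u_j/4$ entries of the sorted list. Thus fewer than $u_j/4$ paths are unsafe. By Step 3, fewer than $u_j/4$ are buried.
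\end{proof}

Call a use \emph{live} if it is unburied or its path carries flow. Step 4 never chooses a buried path, so a use that stops being live never becomes live again.

\begin{lemma}\label{lem:live}
At every time, each slot has at most $\Lambda^*=O(\Lambda)$ live uses.
\end{lemma}
\begin{proof}
If $k<192L^2$, then $\Lambda=\Omega(\log n)$ and Lemma~\ref{lem:ben} suffices. Otherwise fix a time $\tau$ and a track with $s\le H$ uses so far.

Suppose that use $i<s$ is live. Its path has been buried since time $a_{i+1}$ at the latest, and still carries flow. So Step 4 has not been applied to its request during $[a_{i+1},\tau]$. The ages $a_{i+1}-a_i$ and $\tau-a_i$ therefore lie in one epoch $[g,g')$, and $\theta_i$ is safe for that epoch.

In case (a), $\tau-a_{i+1}\le\theta_i/\kappa^2$. In case (b), $\tau-a_{i+1}\le g/\kappa\le(a_{i+1}-a_i)/\kappa$. Both cases give
\[
\tau-a_{i+1}\le\theta_{i+1}/\kappa.
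\]
All gaps after $a_{i+1}$ are then at most $\theta_{i+1}/\kappa$, and hence so are $\theta_{i+2},\dots,\theta_s$. Along the live uses of these two kinds, $\theta_{i+1}$ thus drops by a factor of at least $\kappa$ each time. There are at most $1+\log_\kappa(MH)$ of them.

In case (c), $\theta_{i+1}\ge a_{i+1}-a_i\ge2^\kappa\theta_i$. A prediction never drops by more than a factor of $\kappa$ in one step. If case (c) occurs $\nu$ times, then $2^{\kappa\nu}\kappa^{-H}\le\theta_s\le MH$. Hence
\[
\nu\le\frac{\log(MH)+H\log\kappa}\kappa=O\Big(\frac{\log n}{\log\kappa}\Big).
\]
Adding the last use of the track and summing over the $\Delta$ tracks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
By Lemmas~\ref{lem:safe} and~\ref{lem:live}, edge $e$ carries at most $4\Lambda^*\lceil c_e\rceil\le8\Lambda^*c_e$. Together with Lemma~\ref{lem:ben}, this proves (i).

For (ii), let $\eta=\lfloor\beta/16\rfloor\ge\Delta$. Simulate \alg, and \emph{select} each request that it accepts independently with probability $p=\min\{1,\eta/(6\Lambda^*)\}$. A path of a new request is \emph{blocked} if one of its slots has at least $\eta$ live uses by earlier selected requests. Liveness refers to the simulation and is not random. So a path is blocked with probability at most
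\[
L\,(ep\Lambda^*/\eta)^\eta\le L2^{-\Delta}\le1/16.
\]
Serve a request if it is selected and fewer than a quarter of its paths are blocked. By Markov's inequality, this happens with probability at least $3p/4$. Preempt and reroute the request when \alg\ does, but omit its blocked paths. More than $u_j/4$ paths remain, each carrying at most $8$ units.

Consider the uses of a slot that carry actual flow at some moment. When the latest of them was made, all the others were live and selected. Its path was not blocked, so there are at most $\eta$ such uses. Edge $e$ therefore carries at most $16\eta c_e\le\beta c_e$. The competitive ratio is at most $8/p=O(1+\Lambda/\beta)$.
\end{proof}

\section{Further Extensions}\label{sec:ext}
\paragraph{Unit demands.}
If every demand is $1$, a request has one path and is preempted as soon as that path is buried. Run \alg\ with a single epoch. Only the last $\Delta$ uses of a slot can carry flow, so \alg\ is $(6,O(\log L))$-competitive without rerouting. Guarantees of this kind are familiar from packing with free disposal~\cite{TU}. In contrast, for high demands and $k=0$, Theorem~\ref{thm:lb} gives $\alpha\beta=\Omega(\log n)$ already at depth two.

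\paragraph{All-or-nothing machine scheduling.}
Even and Medina apply their algorithm to jobs that may be split among a set of eligible machines. The two-hop network of Lemma~\ref{lem:net} is such an instance: its points are identical unit-capacity machines, and its boxes are the eligible sets. The capacity constraints of the source edges are implied by those of the machines. So, with $m$ machines and $k$ reassignments per job, every preemptive randomized algorithm has
\[
\alpha\beta=\Omega\Big(1+\frac{\log m}{\log(k+2)}\Big).
\]
Conversely, Section~\ref{sec:alg} applies unchanged with $L=2$ if a path is taken to be one slot of an eligible machine. For capacities and benefits polynomial in $m$, the bound is therefore tight for every $\beta\ge80$.

\paragraph{Remaining cases.}
We have not determined the optimal ratio for $\beta$ below the threshold of Theorem~\ref{thm:ub}(ii). Also, the lower bound uses unequal benefits and a limit on the reroutings of each request. It makes no claim about amortized rerouting.

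\appendix
\section{Proof of Lemma~\ref{lem:net}}\label{app}
Number the types $1,\dots,Q$. The set $X$ has at most $9^D$ subcubes, so $Q\le2T(1+q9^D)^{2T}$. Also $q=O((k+1)D^3)$. Hence both $Q$ and $|Z|^{2T}$ are at most $2^{O(T(D+\log(k+2)))}$.

\paragraph{The point gadget.}
Here strands are single points. Create a node for each point, with an edge to a common target. The point owns this edge. Create a source for each type, with an edge to every point of its box. All claims hold with $N=1$.

\paragraph{The cube gadget.}
Let $\ell=|X|=4^D$, and identify $X$ with $\{0,\dots,\ell-1\}$. Assign to a point $z$ the \emph{layer}
\[
\lambda(z)=1+\Big(\sum_ix_i\bmod\ell\Big).
\]
The points of a strand differ in only one $x_i$, so their layers are distinct. Let $W=(\ell+1)Q^2$ and $N=W^2$. Give type $\phi$ the direction $v_\phi=(\phi,\phi^2)$.

For each point $z$ and each $p\in[2W]^2$, create an edge $e(z,p)$, owned by $z$, with two new endpoints. Both endpoints have layer $\lambda(z)$ and \emph{position} $p$. For each type $\phi$ and each $p\in[W]^2$, create a source with layer $0$ and position $p$, and a target with layer $\ell+1$ and position $p+(\ell+1)v_\phi$. For every strand of $\phi$, join this source to this target by a path through the edges
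\[
e\big(z,\ p+\lambda(z)v_\phi\big),\qquad z\text{ in the strand},
\]
in increasing order of layer. The connecting edges are called \emph{links of type $\phi$}. Links increase the layer, so the graph is acyclic and has depth at most $2\ell+1$. It has $8N|Z|^{2T}+2NQ$ nodes. This proves (i), (iv) and (v).

For (ii), take any path between the source and the target created for $(\phi,p)$. A link of type $\psi$ that advances $a$ layers shifts the position by $av_\psi$. Let $w_\psi\ge0$ be the total number of layers that the path advances on links of type $\psi$. Then
\[
\sum_\psi w_\psi=\ell+1\qquad\text{and}\qquad\sum_\psi w_\psi\,(\psi,\psi^2)=(\ell+1)\,(\phi,\phi^2).
\]
It follows that $\sum_\psi w_\psi(\psi-\phi)^2=0$, so every link of the path has type $\phi$. The path is therefore at position $p+\lambda v_\phi$ whenever it is in layer $\lambda$. The strands of $\phi$ are disjoint, so the path never switches strands. It is thus one of the paths constructed for $(\phi,p)$.

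For (iii), paths of disjoint strands share no owned edge. Neither do the paths of one strand for different values of $p$. Every link of a path is incident to an owned edge of that path, and owned edges have distinct endpoints. So these paths share no link either. \qed

\end{document}
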